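# Tight Last-Iterate Convergence Rates for Model-dispersal Federated Learning in Space-ground Integrated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedMeld, proposed by Chen, Chen and Huang, trains a model across $M$ ground areas by letting satellites carry stale regional models one way around an orbit. Its original convergence bound has an error floor, assumes bounded gradients, and restricts the staleness. We prove that FedMeld converges to the optimum of smooth strongly convex problems for every staleness and every positive mixing ratio, under partial participation and without bounded gradients. We then determine the worst-case loss of its last iterate up to numerical constants and an exponentially small initialization term. This characterization applies when training covers at least $\kappa$ laps of the orbit, where $\kappa$ is the condition number, and mixing retains at least half of the local work. Heterogeneity between areas costs a factor $M^2$, whereas spectral-gap bounds would suggest $M^4$. The lower bound covers non-increasing learning rates and time-varying mixing ratios. It shows that the constant mixing ratio $1/2$ is order-optimal at every level of heterogeneity.

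## I. Introduction

Federated learning (FL) over space-ground integrated networks must combine models trained in areas that no single satellite covers at once. FedMeld [1] does so without ground stations or inter-satellite links. A store-carry-forward (SCF) satellite takes the model of one area to the next and mixes it with the model found there. The receiving area keeps training during the flight, so the carried model is stale when it arrives.

The main result of [1], its Theorem 3, bounds the final loss for smooth strongly convex objectives. With more than one local step per round, that bound contains a term that does not decay as training continues. It also requires bounded gradients and a cap on the staleness.

Two lines of work are closest to this problem. The first is *decentralized stochastic gradient descent* (SGD). Koloskova et al. [2] bounded the loss of an averaged iterate in terms of the spectral gap $p$ of a symmetric mixing matrix. Takezawa et al. [3] sharpened the noise term using all eigenvalues. In both results the heterogeneity term scales as $p^{-2}$, which is $M^4$ on a ring. Vogels et al. [4] introduced an effective number of neighbors, and Versini et al. [5] expanded the stationary bias and variance, again for symmetric matrices. Zhou and Pu [6] analyzed a different update with stale models, and Wu et al. [7] obtained last-iterate rates for decentralized subgradient methods.

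The second line is *sequential training*, in which one model visits the data sources in turn. Mishchenko et al. [8] analyzed incremental methods. Li and Lyu [9] gave bounds for sequential FL in random order that match up to logarithms at constant learning rates. Neither line covers FedMeld, which combines one-way transport, partial averaging and staleness.

Our starting observation is that FedMeld has two time scales. With mixing ratio $\alpha$, a model circles the ring in about $M/\alpha$ mix cycles, but the areas need about $M^2/(\alpha(1-\alpha))$ cycles to agree. Heterogeneity cancels on the first scale, and only noise averaging depends on the second. An analysis that waits for consensus therefore loses polynomial factors in $M$. The contributions are as follows.

- **Convergence without a floor.** Theorem 1 holds for every staleness and every $\alpha\in(0,1]$, including $\alpha=1$, where there is no spectral gap.
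- **A tight rate for the last iterate.** Theorem 2 bounds the loss metric of [1] without logarithmic factors. Theorem 3 matches each of its polynomial terms in all parameters.
- **Control of staleness and mixing ratio.** Corollary 1 gives a design that is order-optimal for the worst-case loss itself.

The proofs build on several known ideas. Comparing the iterates with a trajectory driven by the gradients at the optimum comes from [8]. The role of singular values for nonreversible chains is developed in [10]. Using a past iterate as a comparator and halving the learning rate in stages come from [11], [12]. Piecewise quadratic hard instances appear in [13], [14]. The new steps are a convex correction that makes the last-iterate argument work without consensus, and an instance that accumulates the fluctuations of FedMeld into a common bias under any non-increasing schedule.

Section II fixes the model. Section III presents the convergence results, Section IV applies them to parameter design, and Section V concludes. Table I lists the main symbols.

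**Table I. Main notation**

| Notation | Definition |
|---|---|
| $M,\ N_i,\ U_i$ | Numbers of areas, clients in area $i$, and active clients in area $i$ |
| $E,\ K,\ \delta$ | Steps per round, rounds before the SCF satellite leaves, rounds of staleness |
| $H=(K+\delta)E$ | Steps per mix cycle |
| $h=(K+(1-\alpha)\delta)E$ | Steps per cycle, weighted by the share that survives mixing |
| $C,\ R=CH$ | Total numbers of cycles and steps |
| $\tau=MH/\alpha$ | Steps per lap of the orbit |
| $\kappa=L/\mu,\ D$ | Condition number and initial distance to the optimum |

## II. Models and Metrics

### A. Learning Model

There are $M\ge2$ areas, indexed modulo $M$. Area $i$ has a set $\mathcal N_i$ of $N_i$ clients. The objective is
$$F(\mathbf w)=\frac1M\sum_{i}\frac1{N_i}\sum_{j\in\mathcal N_i}F_j(\mathbf w),$$
with minimizer $\mathbf w^\star$ and minimum $F^\star$.

In each round, area $i$ draws $U_i$ active clients uniformly without replacement, independently of the past and of other areas. These clients take $E$ SGD steps from the area model, and their average becomes the new area model. All areas start at $\mathbf w_0$, and $D=\|\mathbf w_0-\mathbf w^\star\|$.

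### B. Communication Model

Area $i$ receives models only from area $i-1$. We call a tuple $\mathbf x=(\mathbf x_i)_i$ of one vector per area a *field*, and set
$$|\mathbf x|^2=\frac1M\sum_i\|\mathbf x_i\|^2,\qquad (S\mathbf x)_i=\mathbf x_{i-1},\qquad W=(1-\alpha)I+\alpha S .$$
Inner products and gradients on fields refer to this norm.

### C. Performance Metric

Let $\mathbf x_c$ be the field of area models after $c$ cycles, and let $\overline{\mathbf w}_R=\frac1M\sum_i\mathbf x_{C,i}$. The metric of [1] is $\mathbb EF(\overline{\mathbf w}_R)-F^\star$. Define also
$$\Phi(\mathbf x)=\frac1M\sum_iF(\mathbf x_i)-F^\star .$$
Convexity gives $F(\overline{\mathbf w}_R)-F^\star\le\Phi(\mathbf x_C)$ and $\Phi(W\mathbf x)\le\Phi(\mathbf x)$. Our upper bounds hold for $\Phi$, so they need no final global average.

We write $X\lesssim Y$ if $X$ is at most a numerical constant times $Y$, and $X\asymp Y$ if this holds in both directions.

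## III. FedMeld Algorithm and Convergence Analysis

### A. FedMeld Algorithm

A mix cycle has $K+\delta$ rounds, where $K\ge1$ and $\delta\ge0$. Let $\mathbf x_c(s)$ be the field of averages over active clients after $s$ steps of cycle $c$. The SCF satellite leaves after round $K$ and mixes its model into the next area at the end of the cycle:
$$\mathbf x_{c+1}=(1-\alpha)\,\mathbf x_c(H)+\alpha S\,\mathbf x_c(KE).\tag{1}$$
This is the update of [1]. Step $s\in\{0,\dots,H-1\}$ enters (1) with total weight $p_s=1$ if $s<KE$, and $p_s=1-\alpha$ otherwise. Thus $\sum_sp_s=h$.

In the upper bounds, the learning rate is a constant $\eta_c$ within cycle $c$. Put $\eta_{\max}=1/(2\max\{L,\mu H\})$. A schedule is *admissible* if
$$\eta_{\max}\ge\eta_0\ge\eta_1\ge\dots>0,\qquad 1/\eta_{c+1}-1/\eta_c\le\mu h/10 .$$

### B. Convergence Analysis

Throughout, we use only the first three assumptions of [1].

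**Assumption 1.** Each $F_j$ is $L$-smooth.

**Assumption 2.** Each $F_j$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** Given the past and the active sets, the gradient errors of different clients are independent and centered. The error of client $j$ has second moment at most $\sigma_j^2$.

**Definition 1 (Heterogeneity and noise).** Let $\mathbf g_j=\nabla F_j(\mathbf w^\star)$. Let $\bar{\mathbf g}_i$, $\xi_i^2$ and $\bar\sigma_i^2$ be the averages over $j\in\mathcal N_i$ of $\mathbf g_j$, $\|\mathbf g_j-\bar{\mathbf g}_i\|^2$ and $\sigma_j^2$. With $0/0=0$, set
$$\zeta^2=|\bar{\mathbf g}|^2,\qquad \xi^2=\frac1M\sum_i\xi_i^2,\qquad \sigma^2=\frac1M\sum_i\bar\sigma_i^2,$$
$$\nu^2=\frac1M\sum_i\left(\frac{\bar\sigma_i^2}{U_i}+\frac{E(N_i-U_i)}{U_i(N_i-1)}\xi_i^2\right).$$

Here $\zeta$ measures heterogeneity between areas, $\xi$ measures it within areas, and $\nu$ combines gradient and sampling noise. The non-IID degree $\Gamma$ of [1] satisfies $\zeta^2+\xi^2\le2L\Gamma$.

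The error associated with learning rate $\eta$ is
$$\psi(\eta)=\eta\nu^2\varphi(\eta)+L\eta^2\Lambda,$$
where
$$\varphi(\eta)=\min\left\{1,\ \frac1M+\sqrt{\frac{\eta Lh}{\alpha(1-\alpha)}}\right\},\qquad \Lambda=\tau^2\zeta^2+H\nu^2+(E-1)^2\xi^2+(E-1)\sigma^2,$$
and $\varphi=1$ if $\alpha=1$. For $b\ge1$,
$$b\,\psi(\eta)\le\psi(b\eta)\le b^2\psi(\eta).\tag{2}$$

For the analysis, translate so that $\mathbf w^\star=0$, and put $B_j(\mathbf w)=F_j(\mathbf w)-F_j(0)-\langle\mathbf g_j,\mathbf w\rangle$. Any nonnegative $L$-smooth function $B$ satisfies, for $0<\varepsilon\le1$,
$$\|\nabla B\|^2\le2LB,\qquad B(\mathbf w+\mathbf u)\le(1+\varepsilon)B(\mathbf w)+\frac L\varepsilon\|\mathbf u\|^2 .\tag{3}$$

**Lemma 1 (One step).** If $\mathbf w=\mathbf e+\mathbf u$, then for every $\mathbf z$,
$$\|\mathbf e-\eta\nabla B_j(\mathbf w)-\mathbf z\|^2\le(1-\eta\mu)\|\mathbf e-\mathbf z\|^2-2\eta(1-\eta L)B_j(\mathbf w)+2\eta B_j(\mathbf z+\mathbf u).$$

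*Proof.* Expand the square. Bound the inner product by strong convexity between $\mathbf w$ and $\mathbf z+\mathbf u$, and bound the squared gradient by (3). ∎

We next construct a reference process $\mathbf u$ that absorbs the heterogeneity and the rapidly mixing part of the noise. Let $\mathcal F_c$ be the history before cycle $c$. Let $\mathsf A[\cdot]$ denote the average over the active clients of each area, followed by the average over areas. At step $s$ of cycle $c$, write $\mathbf w_{s,j}$ for the model of client $j$ and $\boldsymbol\chi_{s,j}$ for its gradient error. Define
$$\mathbf n_{c,i}(s)=\sum_{s'<s}\frac1{U_i}\sum_{j\in\mathcal N_i\text{ active at }s'}(\mathbf g_j-\bar{\mathbf g}_i+\boldsymbol\chi_{s',j}),\qquad \mathbf n_c=(1-\alpha)\mathbf n_c(H)+\alpha S\mathbf n_c(KE).$$

The $k$-th Fourier mode on the ring is an eigenspace of $W$. Its eigenvalue has squared modulus $1-d_k$, where $d_k=4\alpha(1-\alpha)\sin^2(\pi k/M)$. Let $\Pi_c$ be the orthogonal projection onto the modes with $d_k\le\eta_cLh$. Since $\sum_i\bar{\mathbf g}_i=0$, there is a unique field $\mathbf q$ with zero sum such that
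$$(I-W)\mathbf q=-\big[(1-\alpha)H\,I+\alpha KE\,S\big]\bar{\mathbf g}.\tag{4}$$
Starting with $\mathbf a=0$ at any chosen cycle, set
$$\mathbf a_{c+1}=W\mathbf a_c-\eta_c(I-\Pi_c)\mathbf n_c,\qquad \mathbf u_c=\mathbf a_c+\eta_c\mathbf q,\qquad \mathbf e_c=\mathbf x_c-\mathbf u_c .$$

Within cycle $c$, obtain $\mathbf u_{s,j}$ by running the same rounds from $\mathbf u_c$, with $\mathbf g_j+\boldsymbol\chi_{s,j}$ in place of the stochastic gradient. The difference $\mathbf e_{s,j}=\mathbf w_{s,j}-\mathbf u_{s,j}$ then moves by $-\eta_c\nabla B_j(\mathbf w_{s,j})$ at each step and is averaged after each round. Let $\mathbf e_c(s)$ be its field of area averages, and put
$$\tilde{\mathbf e}_{c+1}=(1-\alpha)\mathbf e_c(H)+\alpha S\mathbf e_c(KE),\qquad \mathcal B_c=\frac1h\sum_sp_s\,\mathsf A[B_j(\mathbf w_{s,j})].$$

**Lemma 2 (Reference process).** For an admissible schedule,
$$\mathbf e_{c+1}=\tilde{\mathbf e}_{c+1}-\eta_c\Pi_c\mathbf n_c+(\eta_c-\eta_{c+1})\mathbf q,\qquad \tilde{\mathbf e}_{c+1}=W\mathbf e_c-\eta_c\mathbf r_c,\tag{5}$$
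where $\mathbb E[\mathbf n_c\mid\mathcal F_c]=0$ and $|\mathbf r_c|^2\le2Lh^2\mathcal B_c$. Writing $\psi=\psi(\eta_c)$, we also have
$$L\,\mathbb E|\mathbf u_c|^2\le2\psi,\qquad L\,\mathbb E\mathsf A[\|\mathbf u_{s,j}\|^2]\le2\psi,\qquad L\eta_c^2|\mathbf q|^2\le\psi,$$
$$\eta_c\mathbb E|\Pi_c\mathbf n_c|^2\le h\psi,\qquad L\eta_c^2\mathbb E|\Pi_c\mathbf n_c|^2\le\psi .$$

*Proof.* See Appendix A.

**Theorem 1 (Every staleness and mixing ratio).** For every $\delta\ge0$, $\alpha\in(0,1]$, $C\ge1$ and admissible schedule,
$$\frac1M\sum_i\mathbb E\|\mathbf x_{C,i}-\mathbf w^\star\|^2\le2D^2\exp\Big(-\frac{\mu h}2\sum_{c<C}\eta_c\Big)+\frac{68}{\mu}\psi(\eta_{C-1}).$$
The loss $\mathbb E\Phi(\mathbf x_C)$ is at most $L/2$ times the right side.

*Proof.* See Appendix B.

For example, take $\eta_c=10/(\mu h(c+\gamma))$ with $\gamma=10/(\mu h\eta_{\max})$. The first term is then at most $2D^2(\gamma/(C+\gamma))^5$, and the second is $O(1/C)$.

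Converting distance to loss wastes a factor $\kappa$. The next lemma avoids this by comparing the iterates with an arbitrary field that is transported along the orbit.

**Lemma 3 (One stage).** Suppose the learning rate equals $\eta$ on the $\ell$ cycles $c_1\le c<c_2$, and $\eta L\tau\le\varepsilon\le1/22$. For every square-integrable $\mathcal F_{c_1}$-measurable field $\mathbf z$,
$$\begin{aligned}&\tfrac12\mathbb E|\mathbf x_{c_2}-W^\ell\mathbf z|^2+2\eta h\sum_{c=c_1}^{c_2-1}\big[(1-11\varepsilon)\mathbb E\Phi(\mathbf x_c)-(1+\varepsilon)\mathbb E\Phi(\mathbf z)\big]\\&\qquad\le3\,\mathbb E|\mathbf x_{c_1}-\mathbf z|^2+7\eta\tau\,\mathbb E\Phi(\mathbf z)+\Big(\frac{20\ell\eta h}{\varepsilon}+\frac7L\Big)\psi(\eta).\end{aligned}$$

*Proof.* See Appendix C.

To state the rate, let $v=\alpha(1-\alpha)$ and define
$$M_{\rm eff}=\min\Big\{M,\ 1+\sqrt{vC/\kappa}\Big\},$$
$$\boxed{\ \Psi=\frac{\nu^2}{\mu M_{\rm eff}R}+\frac{L\big[(E-1)\sigma^2+(E-1)^2\xi^2\big]}{\mu^2R^2}+\frac{LM^2\zeta^2}{\mu^2\alpha^2C^2}.\ }\tag{6}$$
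The three terms account for noise, client drift and heterogeneity between areas.

We use the following schedule. Let $k^*=\lfloor\log_4\kappa\rfloor$, $\ell_k=\lfloor2^{-k-2}C\rfloor$ and $C'=C-\sum_{k=0}^{k^*}\ell_k$. The first $C'$ cycles use the rates $\eta_c$ below. They are followed by stages $k=0,\dots,k^*$, where stage $k$ has $\ell_k$ cycles at rate $\eta^{(k)}$:
$$\frac1{\eta_c}=\frac1{\eta_{\max}}+\frac{\mu h}{10}\Big(c-\frac C4\Big)_+,\qquad \eta^{(k)}=\frac{2^{-k}}{22\mu R}.\tag{7}$$
This schedule does not depend on $\sigma,\xi,\zeta$ or $D$.

**Theorem 2 (Last-iterate loss).** Suppose $h\ge H/2$, $\alpha C\ge\kappa M$ and $C\ge8$. Then (7) is non-increasing, and
$$\mathbb EF(\overline{\mathbf w}_R)-F^\star\le\mathbb E\Phi(\mathbf x_C)\lesssim\Psi+\mu D^2\exp\Big(-\frac{\min\{R/\kappa,\,C\}}{32}\Big).$$

*Proof.* See Appendix D.

The condition $h\ge H/2$ holds for every $\delta$ if $\alpha\le1/2$, which is the design range of [1]. It also holds for every $\alpha$ if $\delta\le K$.

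**Theorem 3 (Matching lower bound).** Let $M\ge16$, $\kappa\ge4$, $N_i=N\ge2$, $U_i=U$, $\alpha\in(0,1]$, $v\in[0,1/4]$ and $\alpha C\ge\kappa M$. Fix $\sigma,\xi,\zeta,D\ge0$, and define $\Psi$ by (6) with this $v$. Run FedMeld with

- any deterministic non-increasing learning rates in $[0,\eta_{\max}]$, which may change at every step, and
- any deterministic mixing ratios $\alpha_c\in[0,\alpha]$ with $\alpha_c(1-\alpha_c)\le v$ and $2\alpha_c\delta\le K+\delta$.

Then there is a problem on $\mathbb R^2$ satisfying Assumptions 1–3, with parameters at most $\sigma,\xi,\zeta,D$, for which
$$\mathbb EF(\overline{\mathbf w}_R)-F^\star\gtrsim\min\{\mu D^2,\Psi\}.$$

*Proof.* See Appendix E.

Take a constant mixing ratio and the hypotheses of Theorems 2 and 3. The best worst-case loss over these learning rates is then of order $\Psi$ whenever
$$\Psi\le\mu D^2\le\Psi\exp\big(\min\{R/\kappa,C\}/32\big).\tag{8}$$

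**Remark 1 (Comparison with [1]).** Besides its floor, the bound of [1] contains terms of order $\kappa\sigma^2/(\mu MNR)$ and $\kappa^2\Gamma/R$. Under full participation, with $\alpha<1$ and $C$ large, the only $1/R$ term of (6) is $\sigma^2/(\mu MNR)$.

The dependence on $M$ in (6) also corrects that bound. The proof of [1, Lemma 2] uses $\|(1-\alpha)\mathbf a+\alpha\mathbf b\|^2\le(1-\alpha)^2\|\mathbf a\|^2+\alpha^2\|\mathbf b\|^2$, which fails for $\mathbf a=\mathbf b\ne0$. For a concrete case, take identical losses, full participation, $K=\delta=E=1$, $\alpha=1/2$, $\kappa=4$, $M=C/8$ and $\mu D^2=\Psi$. The bound stated in [1] is then $O(R^{-2})$. Theorem 3 gives $\Omega(R^{-3/2})$ for the learning rate used there.

**Remark 2 (Comparison with decentralized SGD).** Take $H=N_i=1$ and $\alpha=1/2$. The result of [3] concerns symmetric matrices and needs a noise bound only at the optimum. If its formula is evaluated at the singular values of $W$, it gives, up to logarithms and for an averaged iterate,
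$$\frac{\sigma^2}{\mu MR}+\frac{L(M\sigma^2+M^4\zeta^2)}{\mu^2R^2}+LM^2D^2e^{-\Omega(R/(\kappa M^2))}.$$
Theorem 2 replaces $M^4\zeta^2$ by $M^2\zeta^2$ and removes $M$ from the exponential term. Its noise term is of no larger order, and is of smaller order when $R\ll\kappa M^2$. For symmetric matrices, the dependence of the heterogeneity term on $p$ is unavoidable [2]. The gain in that term comes from the one-way motion of the satellites.

## IV. FedMeld Optimization

### A. Problem Formulation

As in [1], the flight time and the latency budget cap the number of cycles, say at $C_{\max}$. The flight time also limits the number of additional rounds to some $\delta_{\max}$. We minimize the worst-case loss over $C\le C_{\max}$, $\delta\le\delta_{\max}$, and the mixing and learning-rate schedules. The schedules range over those allowed in Theorem 3 with $(\alpha,v)=(1,1/4)$.

### B. Order-Optimal Solution

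**Corollary 1.** Let $M,\kappa,N_i,U_i$ be as in Theorem 3, and consider designs with $C\ge2\kappa M$. Take $C=C_{\max}$, $\delta=\delta_{\max}$, $\alpha_c\equiv1/2$ and the schedule (7). If this design satisfies (8), its worst-case loss is optimal up to a numerical factor.

*Proof.* Let $\Psi_{1/2}(C,\delta)$ denote (6) at $(\alpha,v)=(1/2,1/4)$. It is non-increasing in $C$ and $\delta$, because $R=C(K+\delta)E$. The value of (6) at $(1,1/4)$ is at least $\Psi_{1/2}/4$. By Theorem 3 and (8), every design therefore has worst-case loss $\gtrsim\Psi_{1/2}(C_{\max},\delta_{\max})$. Theorem 2 shows that the stated design attains this order. ∎

**Remark 3 (Staleness).** For a fixed number of steps, $\Psi$ is non-decreasing in $\delta$, which supports the choice of the smallest feasible $\delta$ in [1]. For a fixed number of cycles, extra rounds during the flight reduce the first two terms of (6) and leave the third unchanged.

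**Remark 4 (Mixing ratio).** The analysis in [1] recommends a smaller $\alpha$ for more heterogeneous data. In the worst case over strongly convex problems, the heterogeneity error instead grows as $\alpha^{-2}$. This statement does not apply to the non-convex experiments reported there.

## V. Conclusion

FedMeld converges without an error floor for every staleness and every positive mixing ratio. In the regime of Theorems 2 and 3, its worst-case last-iterate loss is given by (6). Heterogeneity is governed by the duration of one lap, and noise is averaged over $M_{\rm eff}$ areas.

We have not determined the tight rate for fewer than $\kappa$ laps or for $h<H/2$, and we do not claim that the exponential term is optimal. The lower bound concerns FedMeld with predetermined non-increasing rates. It does not restrict methods that exchange additional information, such as gradient corrections.

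## Appendix A: Proof of Lemma 2

Write $\eta=\eta_c$.

*Decomposition.* After $s$ steps, the reference area averages are $\mathbf u_c-\eta(s\bar{\mathbf g}+\mathbf n_c(s))$. By (4), mixing them as in (1) gives $W\mathbf a_c+\eta\mathbf q-\eta\mathbf n_c$. Adding $\tilde{\mathbf e}_{c+1}$ gives $\mathbf x_{c+1}$, and subtracting $\mathbf u_{c+1}$ gives the first identity in (5).

Let $\Delta_s$ be the field of area averages of $\nabla B_j(\mathbf w_{s,j})$. The second identity holds with $\mathbf r_c=(1-\alpha)\sum_{s<H}\Delta_s+\alpha S\sum_{s<KE}\Delta_s$. By Cauchy–Schwarz and (3),
$$|\mathbf r_c|^2\le h\sum_sp_s|\Delta_s|^2\le2Lh^2\mathcal B_c .$$

*Heterogeneity.* On fields with zero sum, the smallest singular value of $I-W=\alpha(I-S)$ is $2\alpha\sin(\pi/M)\ge4\alpha/M$. Hence $|\mathbf q|\le\tau\zeta/4$. Since $H\le\tau/2$, we also have $|\mathbf q-s\bar{\mathbf g}|\le\tau\zeta$ for $0\le s\le H$.

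*Noise.* The contributions of different rounds and areas to $\mathbf n_c(s)$ are conditionally centered and orthogonal. In area $i$, the first $m\le E$ steps of a round contribute second moment at most
$$\frac{m\bar\sigma_i^2}{U_i}+\frac{m^2(N_i-U_i)}{U_i(N_i-1)}\xi_i^2 .$$
Thus $\mathbb E|\mathbf n_c(s)|^2\le s\nu^2$. Orthogonality across areas implies that each Fourier mode carries exactly $1/M$ of this second moment. By convexity, each mode of $\mathbf n_c$ has second moment at most $h\nu^2/M$.

Let $\theta=\eta Lh$. For $|k|\le M/2$ we have $d_k\ge16\alpha(1-\alpha)k^2/M^2$. Comparing the sum over $k\ne0$ with an integral gives
$$\frac1M\sum_k\min\{1,\theta/d_k\}\le\varphi(\eta).\tag{9}$$
Therefore $\mathbb E|\Pi_c\mathbf n_c|^2\le h\nu^2\varphi(\eta)$, which yields both bounds on $\Pi_c\mathbf n_c$.

Let $A_{c,k}$ be the second moment of mode $k$ of $\mathbf a_c$. If $d_k\le\theta$, then $A_{c,k}=0$, because the thresholds $\eta_cLh$ are non-increasing. We claim that always $A_{c,k}\le2\eta_c^2h\nu^2/(Md_k)$ when $d_k>0$. For $d_k>\theta$, induction gives
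$$A_{c+1,k}\le(1-d_k)A_{c,k}+\frac{\eta^2h\nu^2}M\le\Big(1-\frac{d_k}2\Big)\frac{2\eta^2h\nu^2}{Md_k}.$$
Admissibility gives $\eta^2\le(1+\mu h\eta/4)\eta_{c+1}^2\le(1+d_k/4)\eta_{c+1}^2$, which closes the induction. By (9), $L\,\mathbb E|\mathbf a_c|^2\le2\eta\nu^2\varphi(\eta)$.

*Client references.* If the current round began at step $s_0$, then for an active $j\in\mathcal N_i$,
$$\mathbf u_{s,j}=\eta(\mathbf q_i-s\bar{\mathbf g}_i)+\mathbf a_{c,i}-\eta\mathbf n_{c,i}(s_0)-\eta(s-s_0)(\mathbf g_j-\bar{\mathbf g}_i)-\eta\sum_{s'=s_0}^{s-1}\boldsymbol\chi_{s',j}.$$
For a uniformly chosen active client, each term after the first is centered given the preceding ones. Since $s-s_0\le E-1$,
$$\mathbb E\mathsf A[\|\mathbf u_{s,j}\|^2]\le\mathbb E|\mathbf a_c|^2+\eta^2\Lambda\le2\psi/L .$$
The case $s=0$ is the bound on $\mathbf u_c$. ∎

## Appendix B: Proof of Theorem 1

Start the reference process at cycle $0$, and set $\eta_C=\eta_{C-1}$. Write $\eta=\eta_c$, $\psi=\psi(\eta_c)$ and $m_c=\mu h\eta_c\le1/2$.

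Lemma 1 with $\mathbf z=0$ bounds the squared norm of the next $\mathbf e$-iterate by
$$(1-\eta\mu)\|\mathbf e_{s,j}\|^2-\eta B_j(\mathbf w_{s,j})+\eta L\|\mathbf u_{s,j}\|^2.$$
Averaging within an area does not increase the mean squared norm. Also $1/2\le(1-\eta\mu)^s\le1-\frac34\eta\mu s$ for $s\le H$. Iterating to $s=KE$ and $s=H$, and using convexity in the mixing step, gives
$$\mathbb E|\tilde{\mathbf e}_{c+1}|^2\le\Big(1-\frac{3m_c}4\Big)\mathbb E|\mathbf e_c|^2-\frac{\eta h}2\mathbb E\mathcal B_c+2\eta h\psi .$$

In (5), the cross term between $W\mathbf e_c$ and $\Pi_c\mathbf n_c$ has mean zero. The cross term with $\mathbf r_c$ satisfies
$$2\eta^2\mathbb E\langle\mathbf r_c,\Pi_c\mathbf n_c\rangle\le\frac{\eta}{4Lh}\mathbb E|\mathbf r_c|^2+4Lh\eta^3\mathbb E|\Pi_c\mathbf n_c|^2\le\frac{\eta h}2\mathbb E\mathcal B_c+4\eta h\psi .$$
Hence
$$\mathbb E|\tilde{\mathbf e}_{c+1}-\eta\Pi_c\mathbf n_c|^2\le(1-3m_c/4)\,\mathbb E|\mathbf e_c|^2+7\eta h\psi.$$

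Next, $\eta_c-\eta_{c+1}\le m_c\eta_c/10$. Young's inequality with weights $1+m_c/4$ and $1+4/m_c$ therefore yields
$$\mu\mathbb E|\mathbf e_{c+1}|^2\le(1-m_c/2)\,\mu\mathbb E|\mathbf e_c|^2+8m_c\psi(\eta_c).$$
By (2), $\psi(\eta_c)\le(1+m_c/4)\psi(\eta_{c+1})$. Since $\mathbf q$ has zero sum, $|\mathbf e_0|^2=D^2+\eta_0^2|\mathbf q|^2$. Induction now gives
$$\mu\mathbb E|\mathbf e_c|^2\le\mu D^2\prod_{b<c}(1-m_b/2)+32\psi(\eta_c).$$
The theorem follows from $|\mathbf x_C|^2\le2|\mathbf e_C|^2+2|\mathbf u_C|^2$ and Lemma 2. ∎

## Appendix C: Proof of Lemma 3

Start the reference process at $c_1$ with the constant rate $\eta$, which is admissible. Write $\psi=\psi(\eta)$, $\Pi=\Pi_c$ and $\mathbf z_c=W^{c-c_1}\mathbf z$. Put
$$B^i=\frac1{N_i}\sum_{j\in\mathcal N_i}B_j,\qquad f=\frac1M\sum_iB^i=F-F^\star,\qquad P(\mathbf x)=\frac1M\sum_iB^i(\mathbf x_i).$$
For an $\mathcal F_c$-measurable field $\mathbf y$, uniform sampling gives $\mathbb E\mathsf A[B_j(\mathbf y_i)]=\mathbb EP(\mathbf y)$ at every step of cycle $c$.

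*Step 1: Distance to the comparator.* Apply Lemma 1 with comparator $\mathbf z_{c,i}$ and sum through the cycle. By (3) and Lemma 2,
$$\mathbb E\mathsf A[B_j(\mathbf z_{c,i}+\mathbf u_{s,j})]\le(1+\varepsilon)\mathbb EP(\mathbf z_c)+2\psi/\varepsilon.$$
The noise in (5) adds at most
$$2\eta^2\mathbb E|\Pi\mathbf n_c|^2+\eta^2\mathbb E|\mathbf r_c|^2\le2\eta h(\psi+\varepsilon\mathbb E\mathcal B_c).$$
Thus
$$\mathbb E|\mathbf e_{c+1}-\mathbf z_{c+1}|^2\le\mathbb E|\mathbf e_c-\mathbf z_c|^2-2\eta h\big[(1-2\varepsilon)\mathbb E\mathcal B_c-(1+\varepsilon)\mathbb EP(\mathbf z_c)-3\psi/\varepsilon\big].\tag{10}$$

*Step 2: Movement within a cycle.* By Cauchy–Schwarz and (3),
$$\mathsf A[\|\mathbf e_{s,j}-\mathbf e_{c,i}\|^2]\le2L\eta^2H\sum_{s'<s}\mathsf A[B_j(\mathbf w_{s',j})].$$
Since $p_s$ is non-increasing, the average of this quantity with weights $p_s/h$ is at most $2L\eta^2H^2\mathcal B_c$. Apply (3) to compare $B_j(\mathbf e_{c,i})$ with $B_j(\mathbf w_{s,j})$, using $\mathbf w_{s,j}-\mathbf e_{c,i}=\mathbf u_{s,j}+(\mathbf e_{s,j}-\mathbf e_{c,i})$ and $\eta LH\le\varepsilon$. This gives
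$$\mathbb EP(\mathbf e_c)\le(1+5\varepsilon)\mathbb E\mathcal B_c+4\psi/\varepsilon .\tag{11}$$

*Step 3: A convex correction.* We need to replace the local losses $P$ by the global losses $\Phi$. To do so, we solve a Poisson equation on the ring with convex functions. Define
$$V_i=\frac1\alpha\sum_{l=1}^M\Big(1-\frac lM\Big)B^{i-l},\qquad V_i^-=\frac M\alpha f-V_i=\frac1\alpha\sum_{l=1}^M\frac lMB^{i-l}.$$
Both functions are convex, are $(LM/\alpha)$-smooth, and lie between $0$ and $(M/\alpha)f$. Direct subtraction gives $\alpha(V_{i+1}-V_i)=B^i-f$.

Let $\mathcal V(\mathbf x)=\frac1M\sum_iV_i(\mathbf x_i)$, and define $\mathcal V^-$ likewise. Convexity gives
$$\mathcal V(W\mathbf x)\le\mathcal V(\mathbf x)+P(\mathbf x)-\Phi(\mathbf x),\qquad \mathcal V^-(W\mathbf x)\le\mathcal V^-(\mathbf x)-P(\mathbf x)+\Phi(\mathbf x).\tag{12}$$
Summing the second inequality along $\mathbf z_c$, and using $\Phi(\mathbf z_c)\le\Phi(\mathbf z)$, gives
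$$\sum_cP(\mathbf z_c)\le(\ell+M/\alpha)\Phi(\mathbf z).\tag{13}$$

By (3), $|\nabla\mathcal V(W\mathbf e_c)|^2\le2L(M/\alpha)^2\Phi(\mathbf e_c)$. Expand $\mathcal V(\mathbf e_{c+1})$ around $W\mathbf e_c$ using smoothness. The linear noise term has mean zero. The linear term in $\mathbf r_c$ is at most $2\eta L\tau\sqrt{\Phi(\mathbf e_c)\mathcal B_c}\le\varepsilon(\Phi(\mathbf e_c)+\mathcal B_c)$. The quadratic term has mean at most
$$(LM/\alpha)\,\eta^2\,\mathbb E\big(|\mathbf r_c|^2+|\Pi\mathbf n_c|^2\big)\le\varepsilon(\mathbb E\mathcal B_c+\psi).$$
Together with (11) and (12), these bounds give
$$\mathbb E\mathcal V(\mathbf e_{c+1})\le\mathbb E\mathcal V(\mathbf e_c)+(1+7\varepsilon)\mathbb E\mathcal B_c-(1-\varepsilon)\mathbb E\Phi(\mathbf e_c)+5\psi/\varepsilon .$$
By (3), $\mathbb E\Phi(\mathbf e_c)\ge(1-\varepsilon)\mathbb E\Phi(\mathbf x_c)-2\psi/\varepsilon$. Sum over $c$ and multiply by $(1-2\varepsilon)/(1+7\varepsilon)\in[1-9\varepsilon,1]$ to obtain
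$$(1-2\varepsilon)\sum_c\mathbb E\mathcal B_c\ge(1-11\varepsilon)\sum_c\mathbb E\Phi(\mathbf x_c)-\frac M\alpha\mathbb E\Phi(\mathbf e_{c_1})-\frac{7\ell\psi}\varepsilon .\tag{14}$$

*Step 4: Conclusion.* Sum (10). Insert (13), (14) and $\Phi(\mathbf e_{c_1})\le2\Phi(\mathbf z)+L|\mathbf e_{c_1}-\mathbf z|^2$. The result is
$$\begin{aligned}&\mathbb E|\mathbf e_{c_2}-\mathbf z_{c_2}|^2+2\eta h\sum_c\big[(1-11\varepsilon)\mathbb E\Phi(\mathbf x_c)-(1+\varepsilon)\mathbb E\Phi(\mathbf z)\big]\\&\qquad\le(1+2\varepsilon)\mathbb E|\mathbf e_{c_1}-\mathbf z|^2+7\eta\tau\mathbb E\Phi(\mathbf z)+20\ell\eta h\psi/\varepsilon .\end{aligned}$$
At both endpoints, replace $\mathbf e$ by $\mathbf x$ using $|\mathbf y+\mathbf u|^2\le2|\mathbf y|^2+2|\mathbf u|^2$ and $\mathbb E|\mathbf u_c|^2\le2\psi/L$. ∎

## Appendix D: Proof of Theorem 2

We have $C\ge\max\{8,2\kappa\}$, so $C\ge4\sqrt\kappa$. Hence $\ell_k\ge2^{-k-3}C$ for $k\le k^*$. Also $C'\ge C/2$. For $c<C'$ we have $1/\eta_c\le2.1\mu R$, so (7) is non-increasing.

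Let $\psi^*=\psi(1/(\mu R))$. We have $\varphi(1/(\mu R))\lesssim1/M_{\rm eff}$. Since $C/\kappa\ge2$, we also have $M_{\rm eff}\le C/\kappa$, so the term $LH\nu^2/(\mu R)^2$ is at most $\nu^2/(\mu M_{\rm eff}R)$. Therefore $\psi^*\lesssim\Psi$. Set
$$X=\psi^*+\mu D^2\exp(-\min\{R/\kappa,C\}/32).$$

The first $C'$ rates are admissible. At least $C/4$ of them equal $\eta_{\max}$, and $\eta_{C'-1}\le160/(\mu R)$. Theorem 1 and (2) give $\mu\mathbb E|\mathbf x_{C'}|^2\lesssim X$.

For stage $k$, put $\varepsilon_k=2^{-k/2}/22$ and $t_k=\eta^{(k)}h\ell_k$. Then
$$\eta^{(k)}L\tau\le\frac{2^{-k}}{22}\le\varepsilon_k,\qquad t_k\asymp\frac{4^{-k}}\mu\gtrsim\frac1L,\qquad \frac{\psi(\eta^{(k)})}{\varepsilon_k}\le2^{-k/2}\psi^* .$$
Let $\Phi_k$ be the minimum of $\mathbb E\Phi(\mathbf x_c)$ over the cycles $c$ of stage $k$. Lemma 3 on stage $0$, with $\mathbf z=0$, gives $\Phi_0\lesssim X$.

Let cycle $c^*$ attain $\Phi_k$. Apply Lemma 3 from $c^*$ to the end of stage $k$, with $\mathbf z=\mathbf x_{c^*}$. By minimality, each bracket on the left is at least $-12\varepsilon_k\Phi_k$. Let $\mathbf x'$ be the iterate at the end of the stage and $\mathbf z'$ the transported comparator. We obtain
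$$\mathbb E\Phi(\mathbf z')\le\Phi_k,\qquad \mathbb E|\mathbf x'-\mathbf z'|^2\lesssim2^{-k/2}t_k(\Phi_k+\psi^*).\tag{15}$$

For $k<k^*$, apply Lemma 3 to all of stage $k+1$ with comparator $\mathbf z'$, and divide by $2t_{k+1}(1-11\varepsilon_{k+1})$. For a numerical constant $A$, this gives
$$\Phi_{k+1}+\psi^*\le(1+A2^{-k/2})(\Phi_k+\psi^*).$$
The product of these factors is bounded, so $\Phi_{k^*}\lesssim X$.

For $k=k^*$ we have $\mathbf x'=\mathbf x_C$ and $Lt_{k^*}\lesssim1$. By (3) and (15),
$$\mathbb E\Phi(\mathbf x_C)\le2\mathbb E\Phi(\mathbf z')+L\,\mathbb E|\mathbf x_C-\mathbf z'|^2\lesssim X .\qquad∎$$

## Appendix E: Proof of Theorem 3

In this appendix, $\eta_t$ is the rate at step $t$, and $p_t\in\{1,1-\alpha_c\}$ is the weight of that step in its cycle $c$. Call $T_c=\sum_{t\in c}\eta_t$ the *mass* of cycle $c$. The masses are non-increasing and at most $1/(2\mu)$. Within a cycle, both $p_t$ and $\eta_t$ are non-increasing, and the mean of $p_t$ is at least $1/2$. Chebyshev's sum inequality gives
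$$\sum_{t\in c}p_t\eta_t\ge T_c/2.\tag{16}$$

Suppose first that $\sum_cT_c<2/\mu$. Take $F_j=\frac\mu2\|\mathbf w\|^2$, no noise, and $\|\mathbf w_0\|=D$. Then $\|\overline{\mathbf w}_R\|\ge D\prod_t(1-\mu\eta_t)\ge e^{-4}D$, which proves the claim.

Otherwise, let $\mathcal W$ be the shortest final run of cycles with mass at least $2/\mu$. Its mass is at most $5/(2\mu)$.

### 1) The hard instance

Put $a=L/2$ and $\lambda=a-\mu\ge L/4$. Define
$$f_0(x,y)=\frac\mu2(x^2+y^2)+\frac12\big(\sqrt\lambda\,x-\sqrt\mu\,y\big)_+^2+\frac\lambda2(-x)_+^2 .$$
This function is $\mu$-strongly convex and $L$-smooth, with minimizer $0$. Let $F_j=f_0-\gamma_jx$, where the numbers $\gamma_j$ sum to zero. Start at $0$, and put all gradient noise in the $x$-coordinate.

The coordinate $y$ stays nonnegative. For $y\ge0$,
$$\partial_xf_0\le ax,\qquad \partial_yf_0\le2\mu y-\sqrt{\lambda\mu}\,x_+ .$$
Let $\tilde x$ follow FedMeld with the same randomness and the linear step
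$$\tilde x\leftarrow(1-a\eta_t)\tilde x+\eta_t(\gamma_j-\chi_{t,j}).$$
The factors $1-a\eta_t$ and all averaging weights are nonnegative, so $x\ge\tilde x$ throughout. Each step therefore maps $y$ to at least $(1-2\mu\eta_t)y+\eta_t\sqrt{\lambda\mu}\,\tilde x_+$.

The product of the factors $1-2\mu\eta_t$ over $\mathcal W$ is at least $e^{-10}$. Hence the $y$-coordinate of $\overline{\mathbf w}_R$ has mean at least $e^{-10}\sqrt{\lambda\mu}\,Z$, where
$$Z=\sum_{c\in\mathcal W}\sum_{t\in c}p_t\eta_t\,\mathbb E\mathsf A[(\tilde x_{t,j})_+].$$
Strong convexity and Jensen's inequality give
$$\mathbb EF(\overline{\mathbf w}_R)-F^\star\gtrsim L(\mu Z)^2.\tag{17}$$

### 2) Path representation

Let $I_c$ be independent Bernoulli variables with means $\alpha_c$. Trace a path backward in time from a given area. If $I_c=1$, the path moves to the preceding area and skips the last $\delta$ rounds of cycle $c$. By (1), the coefficients of the linear process are expectations over this path.

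Consider consecutive complete cycles of total mass $T$. Let $Q$ be the product of $1-a\eta_t$ over the steps that the path visits. Give a visited step the weight
$$b_t=\eta_t\prod_{t'>t\text{ visited}}(1-a\eta_{t'}),$$
and give a skipped step weight zero. Then
$$\sum_tb_t=\frac{1-Q}a\le\min\{T,1/a\},\qquad \mathbb E\sum_tb_t\ge\frac{1-e^{-aT}}{2a}\ge0.3\min\{T,1/a\}.\tag{18}$$
The identity follows by telescoping. For the lower bound, the visited mass lies in $[0,T]$ and has mean at least $T/2$ by (16). Now use the concavity of $s\mapsto1-e^{-as}$.

### 3) Noise and client drift

Use independent $\mathcal N(0,\sigma^2)$ gradient errors. In every area, take $\gamma_j=\sqrt2\,\xi\cos(2\pi j/N)$ if $N\ge3$, and $\gamma_j=\pm\xi$ if $N=2$. This list has mean zero, second moment $\xi^2$ and fourth moment at most $2\xi^4$.

*Moment comparison.* Put $U'=\min\{U,N-U\}$. Up to sign, the sum of the active $\gamma_j$ is a sum of $U'$ draws without replacement. Its variance is at least $U'\xi^2/2$. Hoeffding [15, Theorem 4] shows that a continuous convex function of such a sum has mean at most its mean under sampling with replacement. The fourth moment is therefore at most $3U'^2\xi^4$.

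For a uniformly chosen active client of a fixed area, $\tilde x_{t,j}$ is thus a sum of independent centered variables, each with fourth moment at most $12$ times its squared variance. The sum inherits this property. Hölder's inequality gives
$$\mathbb E(\tilde x_{t,j})_+=\tfrac12\mathbb E|\tilde x_{t,j}|\ge\tfrac17\sqrt{\operatorname{Var}\tilde x_{t,j}} .\tag{19}$$

*Regular cycles.* Set $T_C=0$. Call $c\in\mathcal W$ *regular* if $T_{c+1}\ge1/(4\mu C)$ and $\sum_{b<c}T_b\ge1/a$. We have $\sum_{c\in\mathcal W}T_{c+1}\ge3/(2\mu)$. Cycles failing the first condition contribute at most $1/(4\mu)$ to this sum. Cycles failing the second contribute at most $1/a+1/(2\mu)\le1/\mu$. Hence
$$\sum_{c\text{ regular}}T_{c+1}\ge\frac1{4\mu}.\tag{20}$$
Fix a step $t$ in a regular cycle $c$. Every rate in this cycle is at least $T_{c+1}/H\ge1/(4\mu R)$.

*Client drift.* Suppose $t$ is preceded by $m\ge1$ steps in its round. Since $am/(4\mu R)\le1$, these steps have total coefficient $b\ge m/(8\mu R)$. Their contribution to the variance gives
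$$\operatorname{Var}\tilde x_{t,j}\ge b^2\Big(\xi^2+\frac{\sigma^2}m\Big)\ge\frac{m^2\xi^2+m\sigma^2}{64\mu^2R^2}.\tag{21}$$

*Area noise.* Call a pair consisting of a round and an area a *cell*. Different cells contribute independently. By Cauchy–Schwarz, a cell whose steps have total coefficient $b$ contributes variance at least $b^2\nu^2/E$. This includes the current partial round, because $\xi^2+\sigma^2/E\ge\nu^2/E$.

Let $r=\lceil8C/\kappa\rceil$. By regularity and monotonicity, the preceding $\min\{r,c\}$ cycles have mass at least $1/a$. By (18), these cycles and the current partial cycle have total coefficient at least $0.3/a$, since the additional steps only decrease $Q$.

By Kolmogorov's maximal inequality, the backward path deviates from its mean position by more than $\sqrt{10vr}$ during these cycles with probability at most $0.1$. Every path has total weight at most $1/a$. The cells within this distance of the mean position thus have total coefficient at least $0.2/a$. Their number is at most
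$$(r+1)(K+\delta)\min\{M,1+2\sqrt{10vr}\}\lesssim\frac{RM_{\rm eff}}{\kappa E}.$$
Another application of Cauchy–Schwarz gives
$$\operatorname{Var}\tilde x_{t,j}\gtrsim\frac{\nu^2}{L\mu M_{\rm eff}R}.\tag{22}$$

At least half the steps of each round have $m\ge(E-1)/2$. In each cycle, the weights $p_t$ of these steps sum to at least $H/4$. Combining (19)–(22) gives
$$(\mu Z)^2\gtrsim\frac{\nu^2}{L\mu M_{\rm eff}R}+\frac{(E-1)\sigma^2+(E-1)^2\xi^2}{\mu^2R^2}.$$
By (17), this instance yields the first two terms of $\Psi$.

### 4) Heterogeneity between areas

Now use no noise, and set $\gamma_j=\zeta\cos(2\pi i/M)$ for $j\in\mathcal N_i$. Assume $\zeta>0$, since otherwise there is nothing to prove. Let $\omega=\exp(2\pi\sqrt{-1}/M)$.

The linear process has the form $\tilde x_i=\operatorname{Re}(z\omega^{-i})$ for a complex amplitude $z$. A step maps $z$ to $z+\eta_t(\zeta-az)$, and mixing gives
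$$z_{c+1}=(1-\alpha_c)z_c(H)+\alpha_c\omega z_c(KE).$$
Thus $|z|\le\zeta/a$ always. Since the $\tilde x_i$ sum to zero, have mean square $|z|^2/2$, and satisfy $|\tilde x_i|\le|z|$, we have $\mathsf A[\tilde x_+]\ge|z|/4$.

*Within a cycle.* The point $z_c(s)$ moves monotonically along the segment from $z_c$ to $\zeta/a$. The steps with $|z_c(s)|<|z_c|/2$ therefore form an interval. Suppose this interval is nonempty.

The speed $|\zeta-az|$ is at most $2\zeta$, so the steps before the interval have mass $T'\ge|z_c|/(4\zeta)$. Inside the interval the speed is at least $\zeta/2$. Its steps other than the last thus have mass at most $2|z_c|/\zeta\le8T'$. Its last step has rate at most $T'$, by monotonicity.

Since $p_t$ is non-increasing, steps outside the interval carry at least one tenth of $\sum_{t\in c}p_t\eta_t$. With (16), this gives
$$Z\ge\frac1{160}\sum_{c\in\mathcal W}T_c|z_c| .\tag{23}$$

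*Across cycles.* Let $n=\lfloor M/(16\alpha)\rfloor$, so that $n\ge M/(32\alpha)$ and $1\le n\le C/(16\kappa)$. For $c<c'\le c+n$, put $T=\sum_{c\le b<c'}T_b$ and $J=\sum_{c\le b<c'}I_b$. The path representation reads
$$z_{c'}=\mathbb E[Q\omega^J]\,z_c+\zeta\,\mathbb E\sum_tb_t\omega^{J_t},$$
where $J_t\le J$ counts the moves made after step $t$. We have $\mathbb EJ^2\le n\alpha+n^2\alpha^2\le M^2/128$ and $\operatorname{Re}\omega^{J_t}\ge1-2\pi^2J^2/M^2$. By (18),
$$|z_c|+|z_{c'}|\ge\Big(0.3-\frac{2\pi^2}{128}\Big)\zeta\min\{T,1/a\}\ge\frac\zeta8\min\{T,1/a\}.\tag{24}$$

Call cycle $c$ *small* if $|z_c|<\varrho:=\zeta n/(32\mu C)$, and *large* otherwise. Since $n/(2\mu C)<1/a$, inequality (24) shows that two small cycles $c<c'\le c+n$ satisfy $T<n/(2\mu C)$.

Let $G$ be the total mass of large cycles in $\mathcal W$. We bound the remaining mass in three parts.

- The first cycle of $\mathcal W$ has mass at most $1/(2\mu)$.
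- The other small cycles with a large predecessor have total mass at most $G$, by monotonicity.
- The small cycles with a small predecessor have total mass at most $1/\mu$. To see this, split all cycles into at most $2C/n$ groups of at most $n$ consecutive cycles. If $c_1$ and $c_2$ are the first and last such cycles in a group, then $\sum_{c=c_1}^{c_2}T_c\le\sum_{b=c_1-1}^{c_2-1}T_b<n/(2\mu C)$.

It follows that $2/\mu\le2G+3/(2\mu)$, so $G\ge1/(4\mu)$. By (23),
$$\mu Z\gtrsim\varrho\gtrsim\frac{M\zeta}{\mu\alpha C}.$$
By (17), this instance yields the third term of $\Psi$. One of the two instances therefore has loss $\gtrsim\Psi$. ∎
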